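# The Data Complexity of Description Logic Ontologies with Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data complexity of query evaluation for individual description logic TBoxes. Lutz and Wolter proved a PTime/coNP-dichotomy for $\mathcal{ALCI}$-TBoxes and showed that functional roles destroy it unless PTime = NP. We extend the dichotomy to $\mathcal{ALCFI}$-TBoxes of any depth whose functionality assertions concern only one role name and its inverse. More generally, it holds for all $\mathcal{ALCIQ}$-TBoxes on ABoxes in which the strongly connected components of the counted roles have bounded treewidth. Unless PTime = NP, the dichotomy on unrestricted ABoxes fails with two functional role names. It also fails for inverse-free TBoxes of depth two with local functionality, and for the guarded logic $\mathrm{uGF}_2(1,f)$. Hernich, Lutz, Papacchini, and Wolter had left these two classes unclassified. For both, we also show that materializability is undecidable, as is PTime query evaluation unless PTime = NP.

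## 1. Introduction

Query evaluation under expressive description logics (DLs) is coNP-hard in data complexity, yet many individual TBoxes behave better. Lutz and Wolter [LW17] therefore proposed to classify TBoxes one at a time. A TBox is tractable if every query can be evaluated under it in polynomial time, and hard if some query is coNP-hard. A class of TBoxes has a *dichotomy* if each member is tractable or hard.

They obtained dichotomies for $\mathcal{ALCI}$ and for $\mathcal{ALCFI}$-TBoxes of depth one, and showed that $\mathcal{ALCF}$-TBoxes of depth three have none unless PTime = NP. Counting is thus the obstacle, and the known dichotomies with counting bound the depth by one or two. This paper asks how much counting a dichotomy tolerates at unrestricted depth, and at which depth each form of counting destroys it.

We prove the following four results.

**1.** There is a dichotomy for $\mathcal{ALCFI}$-TBoxes of any depth whose functionality assertions concern only one role name and its inverse. With two functional role names there is none, already in $\mathcal{ALCF}$, unless PTime = NP.

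The positive part contains the $\mathcal{ALCI}$ dichotomy and follows from a more general statement. Draw an arc from $a$ to $b$ if the ABox makes $b$ a successor of $a$ along a role that the TBox counts. The *width* of the ABox is the largest treewidth of a strongly connected component of this graph.

**2.** For every $k\ge1$, there is a dichotomy for $\mathcal{ALCIQ}$-TBoxes of any depth on ABoxes of width at most $k$.

Bounded width does not itself give tractability. Uncounted roles are unrestricted, and counted roles may form any directed acyclic graph. The usual equivalence with a constraint satisfaction problem (CSP) is unavailable, because sharing a variable between constraints can violate a number restriction. We instead reduce consistency to a CSP over sets of types, and reduce a *gap version* of that CSP back to consistency.

**3.** Unless PTime = NP, there is no dichotomy for $\mathcal{ALCF}_\ell$-TBoxes of depth two, and none for $\mathrm{uGF}_2(1,f)$.

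Here $\mathcal F_\ell$ admits concepts $({\le}1\,r)$, so the result also applies to $\mathcal{ALCN}$ and $\mathcal{ALCQ}$. At depth two, the known encodings of CSPs allow the ABox to fix the value of any individual, and so to fake the checks on which the non-dichotomy proof of [LW17] rests. We store each Boolean variable on a whole plane of a cube, in such a way that faking a check fixes the variable.

Point 3 completes the following table, which records whether there is a dichotomy. The negative entries assume PTime ≠ NP. All entries hold with or without inverse roles and role inclusions.

| Counting | Depth 1 | Depth 2 | Depth 3 or more |
|---|---|---|---|
| none | yes | yes | yes |
| $\mathcal F$ | yes | yes | no |
| $\mathcal F_\ell$, $\mathcal N$, or $\mathcal Q$ | yes | **no** (new without inverse roles) | no |

**4.** For both classes in Point 3, materializability is undecidable. Unless PTime = NP, so are PTime query evaluation and coNP-hardness.

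### Related Work

The closest work after [LW17] is by Hernich, Lutz, Papacchini, and Wolter [HLPW17, HLPW20]. They prove dichotomies for $\mathcal{ALCHIQ}$ at depth one and $\mathcal{ALCHIF}$ at depth two. They also prove non-dichotomy and undecidability for $\mathcal{ALCIF}_\ell$ at depth two, using functional *inverse* roles. For $\mathcal{ALCF}_\ell$ at depth two and for $\mathrm{uGF}_2(1,f)$, they show that a dichotomy would imply the one for CSPs. As far as we know, it has remained open whether these two classes have a dichotomy. Bounds on the treewidth or cliquewidth of the *entire* ABox, which do give tractable data complexity, are studied in [LSS22].

Several of our ingredients come from earlier work.

- The use of the disjunction property in Section 3.2 follows [LW17], which builds on [Sch93].
- Templates over sets of values go back to [FV98].
- Grid verification by propagating flags, with simulated inverse roles, comes from [BBLW16, LW17].
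- Detecting a closed cell by colouring cycles comes from [HLPW17].
- The three ways of hiding values in Section 5 come from [HLPW17, LW17], and the diagonalization follows [Lad75, Sch82].

## 2. Preliminaries

A *role* $\rho$ is a role name $r$ or an inverse $r^-$. The $\mathcal{ALCIQ}$-concepts are built from concept names using Boolean operators and restrictions $({\ge}n\,\rho\,C)$ with $n\ge1$. We write $\exists\rho.C$ for $({\ge}1\,\rho\,C)$, $\forall\rho.C$ for $\neg\exists\rho.\neg C$, and $({\le}1\,\rho)$ for $\neg({\ge}2\,\rho\,\top)$. A *TBox* is a finite set of inclusions $C\sqsubseteq D$. Its *depth* is the largest nesting depth of restrictions in it.

The logic $\mathcal{ALCI}$ allows only $n=1$. We consider the following extensions:

- $\mathcal F$ adds inclusions $\top\sqsubseteq({\le}1\,\rho)$, written $\mathsf{func}(\rho)$;
- $\mathcal F_\ell$ adds $({\le}1\,\rho)$ as a concept;
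- $\mathcal N$ adds all concepts $({\ge}n\,\rho\,\top)$.

Logics without $\mathcal I$ have no inverse roles. Role inclusions ($\mathcal H$) are needed only for quoted results.

An ontology in $\mathrm{uGF}_2(1,f)$ consists of functionality axioms and two-variable sentences $\forall x\,\varphi$ or $\forall\vec x\,(R(\vec x)\to\varphi)$. Here $\varphi$ is an equality-free guarded formula of quantifier depth at most one without closed subformulas [HLPW17]. We call these ontologies TBoxes too.

An *ABox* $\mathcal A$ is a finite set of assertions $A(a)$ and $r(a,b)$, and $r^-(b,a)$ means $r(a,b)$. We allow individuals without assertions, since they can be marked by an unused concept name. As in [LW17, HLPW17], individual names denote themselves, so distinct names denote distinct elements.

We write $\mathcal T,\mathcal A\models q(\vec a)$ if $q(\vec a)$ holds in every model of $\mathcal T$ and $\mathcal A$. Queries are conjunctive queries (CQs) or positive existential queries (PEQs). An *ELIQ* is a query $C(x)$ with $C$ built from $\top$, concept names, $\sqcap$, and $\exists\rho$.

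Query evaluation w.r.t. $\mathcal T$ on a class of ABoxes is *in PTime* if every PEQ can be evaluated on that class in polynomial time. It is *coNP-hard* if this is so for some CQ, under many-one reductions. If no class is named, we mean all ABoxes. A TBox is *materializable* if every consistent ABox has a joint model with it in which the answers to all PEQs are exactly the certain answers.

Every model $\mathcal I$ of an $\mathcal{ALCIQ}$-TBox and an ABox unravels into a *forest model*. The role edges between its individuals are exactly those of the ABox. Its other elements form trees rooted at individuals, with one role edge between each parent and child. It has a homomorphism to $\mathcal I$ that fixes the individuals and preserves all concepts. Unravelling from a single element gives a *tree model*.

For a finite relational structure $\mathfrak B$, called a *template*, $\mathsf{CSP}(\mathfrak B)$ asks whether a given collection of constraints over the relations of $\mathfrak B$ is satisfiable. We use the following form of the CSP dichotomy.

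**Theorem 1** ([Bul17, Zhu20, JKK09]). *For every template $\mathfrak B$, one of the following holds.*

1. *$\mathsf{CSP}(\mathfrak B)$ is in PTime.*
2. *There are $\varepsilon>0$ and a polynomial time reduction from an NP-complete problem to $\mathsf{CSP}(\mathfrak B)$ under which every no-instance becomes an instance where each assignment violates at least an $\varepsilon$-fraction of the constraints.*

Jonsson, Krokhin, and Kuivinen prove (2) when the idempotent algebra of the core of $\mathfrak B$ has a non-trivial factor whose term operations are all projections (Theorem 3.6 and Lemma 2.11 of the arXiv version). Bulatov and Zhuk prove (1) in all other cases.

## 3. Dichotomy for $\mathcal{ALCIQ}$ on ABoxes of Bounded Width

We first prove a dichotomy for ABox consistency and then lift it to query evaluation.

**Definition 2.** A role $\rho$ is *counted* in $\mathcal T$ if $\mathcal T$ contains a restriction $({\ge}n\,\rho\,C)$ with $n\ge2$. This includes the case $\mathsf{func}(\rho)\in\mathcal T$. The *counting graph* of an ABox $\mathcal A$ has an arc from $a$ to $b$ whenever $\rho(a,b)\in\mathcal A$ for a counted $\rho$. Its strongly connected components are called *blocks*. The *width* of $\mathcal A$ is the largest treewidth of the undirected graph underlying a block.

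Fix $k\ge1$ and an $\mathcal{ALCIQ}$-TBox $\mathcal T$. We assume that $\mathcal T$ has a model, the other case being trivial. Let $\mathcal K$ be the class of ABoxes of width at most $k$. It contains all tree-shaped ABoxes. It is closed under disjoint unions and under adding assertions that create no arcs.

### 3.1. Consistency

In this subsection we ignore assertions whose symbols do not occur in $\mathcal T$. A *type* is the set of subconcepts of $\mathcal T$ that hold at some element of some model of $\mathcal T$. Let $\Theta$ be the set of types. Let $E_r$ be the set of pairs of types joined by an $r$-edge in some model of $\mathcal T$.

A map $h$ from the individuals of $\mathcal A$ to $\Theta$ is a *valid typing* if it satisfies the following conditions.

- **(V1)** If $A(a)\in\mathcal A$, then $A\in h(a)$.
- **(V2)** If $r(a,b)\in\mathcal A$, then $(h(a),h(b))\in E_r$.
- **(V3)** For each $a$ and each counted $\rho$, some model of $\mathcal T$ has an element of type $h(a)$ that has, for every $t\in\Theta$, at least $|\{b\mid\rho(a,b)\in\mathcal A,\ h(b)=t\}|$ many $\rho$-successors of type $t$.

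**Lemma 3.** *An ABox is consistent w.r.t. $\mathcal T$ iff it has a valid typing.*

*Proof.* The types realized in a model form a valid typing.

Conversely, let $h$ be valid, and interpret concept names at each individual $a$ according to $h(a)$. For each $a$ and each role $\rho$ over the role names of $\mathcal T$, take a tree model whose root has type $h(a)$. If $\rho$ is counted, choose it to witness (V3), and for every $\rho(a,b)\in\mathcal A$ delete one $\rho$-child of type $h(b)$. Attach the subtrees at the remaining $\rho$-children of the root to $a$.

If $\rho$ is counted, $a$ now has as many $\rho$-successors of each intended type as that root had. If $\rho$ is not counted, it occurs only in restrictions $\exists\rho.C$. Those in $h(a)$ keep their witnesses, and by (V2) the others gain none. By induction on concepts, every element has its intended type. ∎

Next we describe a block together with the arcs that leave it. A *piece* is an ABox whose individuals are divided into *inner* individuals and *ports*, such that

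- every role assertion creates an arc, and
- every port $p$ occurs in exactly one assertion, which has the form $\rho(a,p)$ with $a$ inner, $\rho$ counted, and $\rho^-$ not counted.

A *list* is a non-empty subset of $\Theta$. A piece with a list on each individual is *safe* if every choice of types for the ports from their lists extends to a valid typing that respects all lists.

Safety is definable in monadic second-order logic. Only (V3) needs an argument. For fixed $h(a)$ and $\rho$, the vectors of successor numbers allowed by (V3) form a downward closed subset of $\mathbb N^\Theta$. By Dickson's lemma, its complement has finitely many minimal elements. So (V3) is a first-order condition on the typing.

We can therefore use the standard translation of monadic second-order logic on structures of bounded treewidth into tree automata [Cou90, Bod96, FFG02]. It provides a finite alphabet of symbols of arity at most two, and a deterministic bottom-up automaton with state set $Q$ and transition function $\delta$, with these properties:

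- Certain terms encode pieces, all of treewidth at most $k$. An encoding of any piece of treewidth at most $k$ can be computed in polynomial time.
- Each symbol introduces at most one individual, and each individual is introduced at exactly one position of the term.
- The automaton reads terms that carry a list at each introducing position. It accepts iff the term encodes a piece that is safe with these lists.

Define a template $\mathfrak B$ whose domain is the disjoint union of the set of lists and the power set of $Q$. It has the following relations.

- For each role name $r$ of $\mathcal T$ such that neither $r$ nor $r^-$ is counted, $\mathsf{Edge}_r(S,S')$ holds iff $S\times S'\subseteq E_r$.
- For each symbol $\sigma$ of arity $n$, $\mathsf{Step}_\sigma(P;S;P_1,\dots,P_n)$ holds iff $\delta(\sigma,S,q_1,\dots,q_n)\in P$ for all $q_1\in P_1,\dots,q_n\in P_n$. The list $S$ is omitted if $\sigma$ introduces no individual. The first argument is called the *head*.
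- $\mathsf{Acc}(P)$ holds iff all states in $P$ are accepting.

**Lemma 4.** *Consistency w.r.t. $\mathcal T$ on $\mathcal K$ reduces in polynomial time to $\mathsf{CSP}(\mathfrak B)$.*

*Proof.* Given $\mathcal A\in\mathcal K$, take a list variable $x_a$ for each individual $a$. Impose $\mathsf{Edge}_r(x_a,x_b)$ for each assertion $r(a,b)$ that creates no arc.

Turn each block into a piece. Keep its concept assertions and the assertions that create its internal arcs. Replace each assertion $\rho(a,b)$ whose arc leaves the block by an assertion $\rho(a,p)$ with a fresh port $p$, and associate $p$ with $x_b$. The piece has treewidth at most $k$.

Compute a term for the piece and take a state variable for each position. Impose the corresponding $\mathsf{Step}$ constraint at each position, and $\mathsf{Acc}$ at the root.

A valid typing gives a solution in singletons, with the state variables following the runs of the automaton.

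Conversely, take any solution. By induction, the state reached at each position belongs to the set assigned to that position. Hence all pieces are safe. Order the blocks so that every arc between blocks leads to an earlier one. In this order, use safety to choose types $h(a)$ from the lists of the $x_a$, giving each port the type of the individual it represents. The $\mathsf{Edge}$ constraints ensure (V2) for the remaining assertions, so $h$ is valid. ∎

An arbitrary instance of $\mathsf{CSP}(\mathfrak B)$ need not come from an ABox. A variable may be inner in many pieces, and pieces may depend on each other cyclically. We deal with both problems by unfolding the instance for a constant number of rounds, which loses only a small fraction of the constraints.

**Lemma 5.** *Suppose that $\mathcal K$ contains an inconsistent ABox, and let $\varepsilon>0$. From an instance $J$ of $\mathsf{CSP}(\mathfrak B)$ one can compute in polynomial time an ABox $\mathcal A_J\in\mathcal K$ such that*

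1. *if $J$ is satisfiable, then $\mathcal A_J$ is consistent;*
2. *if $\mathcal A_J$ is consistent, then some assignment violates less than an $\varepsilon$-fraction of the constraints of $J$.*

*Proof.* Fix integer constants
$$d>(|\Theta|+|Q|)/\varepsilon,\qquad N=2^d,\qquad m=N\,|\Theta|^N .$$

A *derivation* for a variable $z$ is a finite tree of $\mathsf{Step}$ constraints from $J$ whose root has head $z$. A node $\mathsf{Step}_\sigma(z';x;z_1,\dots,z_n)$ must have $n$ children, with heads $z_1,\dots,z_n$. The derivation is *complete* if $\mathsf{Acc}(z)$ is in $J$. Its *height* is the number of nodes on a longest branch.

A derivation spells out a term with list variables at the introducing positions. Under a solution of $J$, the state reached on a derivation for $z$ belongs to the value of $z$. So every complete derivation is then accepted.

It follows that $J$ is unsatisfiable if some complete derivation of height at most $d$ encodes no piece. It is also unsatisfiable if some variable is used both for a list and for a set of states. In these cases, output a fixed inconsistent ABox from $\mathcal K$.

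Otherwise, each complete derivation of height at most $d$ yields a piece with at most $N$ individuals. The list variable attached to an individual is its *origin*. Build $\mathcal A_J$ in levels $0,\dots,d$.

- Level $0$ has $m$ individuals of origin $x$ for each list variable $x$.
- For level $i+1$, consider each of the above pieces and each injective, origin-preserving map $\pi$ from its ports to individuals of level at most $i$. Add $m$ copies of the piece. Each copy has fresh inner individuals, which keep their origins, and each port $p$ is replaced by $\pi(p)$.
- Finally, for each constraint $\mathsf{Edge}_r(x,y)$, add $r(a,b)$ for all $a$ of origin $x$ and all $b$ of origin $y$.

The construction takes polynomial time because $d$ is constant. Every arc stays among the inner individuals of one copy or leads to a lower level. Hence $\mathcal A_J\in\mathcal K$.

(1) Let $s$ be a solution of $J$. Level by level, choose for each individual of origin $x$ a type in $s(x)$. The choice is arbitrary at level $0$ and uses safety at the other levels. All arcs leaving an individual belong to the copy that created it, so later levels do not affect (V3). The assertions added last satisfy (V2) because $s$ satisfies the $\mathsf{Edge}$ constraints.

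(2) Let $h$ be a valid typing of $\mathcal A_J$. Let $S_i(x)$ be the set of types that $h$ assigns to at least $N$ individuals of origin $x$ and level at most $i$. These sets are non-empty and increase with $i$. For each $x$, we thus have $S_i(x)\ne S_{i+1}(x)$ for at most $|\Theta|$ indices $i<d$.

A $\mathsf{Step}$ constraint has at most one list variable. By averaging, there is an $i<d$ such that the $\mathsf{Step}$ constraints whose list variable $x$ has $S_i(x)\ne S_{i+1}(x)$ make up at most a $|\Theta|/d$-fraction of $J$. Fix this $i$, and call all other $\mathsf{Step}$ constraints *stable*.

**Claim.** Every complete derivation of height at most $d$ that uses only stable constraints is accepted under the lists $S_i$.

To see this, choose a type $t_p$ from the list of each port $p$. There are at most $N$ ports, and each has at least $N$ candidates of the right origin and type. So there is a map $\pi$ as in the construction of level $i+1$ with $h(\pi(p))=t_p$ for all $p$.

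Among the $m$ copies created for $\pi$, at least $N$ are typed identically by $h$. This common typing is valid for the piece. It gives each inner individual of origin $x$ a type in $S_{i+1}(x)=S_i(x)$. The piece is therefore safe, which proves the claim.

For $0\le j\le d$, let $P_j(z)$ be the set of states reached, under the lists $S_i$, on derivations for $z$ that have height at most $j$ and use only stable constraints. These sets increase with $j$. Averaging again gives a $j<d$ such that the $\mathsf{Step}$ constraints whose head $z$ has $P_j(z)\ne P_{j+1}(z)$ make up at most a $|Q|/d$-fraction of $J$.

Assign $S_i(x)$ to each list variable $x$ and $P_j(z)$ to each state variable $z$. All $\mathsf{Edge}$ constraints hold by (V2), and all $\mathsf{Acc}$ constraints hold by the claim. A stable $\mathsf{Step}$ constraint with head $z$ produces only states in $P_{j+1}(z)$, so it holds if $P_j(z)=P_{j+1}(z)$. The violated fraction is at most $(|\Theta|+|Q|)/d<\varepsilon$. ∎

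**Theorem 6.** *For every $\mathcal{ALCIQ}$-TBox and every $k\ge1$, consistency of ABoxes of width at most $k$ is in PTime or NP-hard.*

*Proof.* The problem is trivial if all these ABoxes are consistent. Otherwise apply Theorem 1 to $\mathfrak B$, using Lemma 4 in the first case and Lemma 5 in the second. ∎

### 3.2. Query Evaluation

**Theorem 7 (Dichotomy).** *For every $\mathcal{ALCIQ}$-TBox $\mathcal T$ and every $k\ge1$, query evaluation w.r.t. $\mathcal T$ on ABoxes of width at most $k$ is in PTime or coNP-hard.*

*Proof.* Assume that no CQ is coNP-hard on $\mathcal K$. We show that all PEQs are in PTime. Whenever we introduce fresh symbols, we first delete from the input ABox any assertions that use them.

**Claim 1.** Fix ELIQs $C_1,\dots,C_\ell$. Given $\mathcal A\in\mathcal K$ and a set $\Gamma$ of atoms $C_i(a)$, one can decide $\mathcal T,\mathcal A\models\bigvee\Gamma$ in polynomial time. The same holds for $\mathcal T,\mathcal A\models\exists x\,C_1(x)$.

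The first problem amounts to inconsistency of $\mathcal A\cup\{M_i(a)\mid C_i(a)\in\Gamma\}$ w.r.t. $\mathcal T\cup\{M_i\sqcap C_i\sqsubseteq\bot\mid i\le\ell\}$, with fresh $M_i$. The second is inconsistency w.r.t. $\mathcal T\cup\{C_1\sqsubseteq\bot\}$. Neither extension changes the counted roles. By Theorem 6, each problem is in PTime or coNP-hard. The second is a CQ evaluation problem, so it remains to reduce the first to one.

Discard all $C_i$ that are unsatisfiable w.r.t. $\mathcal T$. For each remaining $C_j$, a finite part of a tree model gives a consistent tree-shaped ABox that makes $C_j$ true at its root $b_j$. Add these ABoxes disjointly to $\mathcal A$. For each $C_i(a)\in\Gamma$, add a fresh individual $c$ with the assertions $M(c)$, $s_i(c,a)$, and $s_j(c,b_j)$ for $j\ne i$. Here $M$ and the $s_j$ are fresh. The result is in $\mathcal K$. It entails
$$\exists x\,(M\sqcap\exists s_1.C_1\sqcap\dots\sqcap\exists s_\ell.C_\ell)(x)$$
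iff $\mathcal T,\mathcal A\models\bigvee\Gamma$.

The "if" direction is immediate. For the converse, take the disjoint union of a model refuting $\bigvee\Gamma$ and models of the added parts, and interpret the fresh symbols exactly as asserted. This proves Claim 1.

**Claim 2.** If $\mathcal A\in\mathcal K$ and $\mathcal T,\mathcal A\models C_0(a_0)\vee\dots\vee C_\ell(a_\ell)$ for ELIQs $C_j$, then some disjunct is entailed.

Suppose not, and take a counterexample with as few disjuncts as possible. Then one model satisfies only disjunct $0$, and another model falsifies disjunct $0$.

Given a 3-CNF, take a disjoint copy of $\mathcal A$ for each variable $z$, with individuals $a_j^z$. Read index $0$ as "true" and every other index as "false". Consider each clause, with variables $z_1,z_2,z_3$, and each triple $(j_1,j_2,j_3)$ of indices whose reading falsifies it. Add a fresh individual $c$ with assertions $s_e(c,a^{z_e}_{j_e})$ for $e=1,2,3$, where the $s_e$ are fresh. Put
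$$(\exists s_1.C_{j_1}\sqcap\exists s_2.C_{j_2}\sqcap\exists s_3.C_{j_3})(c)$$
into $\Gamma$. The resulting ABox is in $\mathcal K$.

Every model satisfies a disjunct in each copy. If the formula is unsatisfiable, every model therefore satisfies an atom of $\Gamma$. A satisfying assignment, on the other hand, selects one of the two models above for each copy and so yields a model refuting $\bigvee\Gamma$. A problem from Claim 1 is thus coNP-hard, and so is the CQ to which it reduces. This contradiction proves Claim 2.

Now write a given PEQ $q$ as a union of CQs with at most $n$ atoms each. Claim 1 with $\Gamma=\emptyset$ lets us test consistency, so let $\mathcal A\in\mathcal K$ be consistent.

By Claim 2 and compactness, some model falsifies all ELIQ atoms $C(a)$ that are not entailed. Its unravelling $\mathcal I$ does so too. Every element of $\mathcal I$ is connected to an individual. Hence every sentence $\exists x\,C(x)$, with $C$ an ELIQ, that holds in $\mathcal I$ is also entailed.

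A *certificate* for $q(\vec a)$ is a set of role assertions from $\mathcal A$, ELIQ atoms $C(a)$, and sentences $\exists x\,C(x)$ that logically implies $q(\vec a)$. It must use only symbols of $q$ and have at most $n$ relational atoms in total.

If all members of a certificate are entailed, then so is $q(\vec a)$. Conversely, if $q(\vec a)$ is entailed, one of its CQs has a match in $\mathcal I$. Remove the edges between individuals from the image of this match. What remains is a forest with at most one individual in each tree. These trees and the removed edges form a certificate. Its members hold in $\mathcal I$ and are therefore entailed.

Up to equivalence there are polynomially many candidate certificates, each of constant size, and they use a fixed finite set of ELIQs. By Claim 1, all of them can be checked in polynomial time. ∎

In particular, $\mathcal{ALCQ}$-TBoxes of any depth have a dichotomy on a class that includes all ABoxes without directed cycles. With one functional role name, no restriction on the data is needed.

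**Corollary 8.** *Let $\mathcal T$ be an $\mathcal{ALCFI}$-TBox whose functionality assertions are among $\mathsf{func}(f)$ and $\mathsf{func}(f^-)$, for one role name $f$. Then query evaluation w.r.t. $\mathcal T$ is in PTime or coNP-hard.*

*Proof.* An ABox that directly violates a functionality assertion is inconsistent, and this can be detected in polynomial time. In any other ABox, the counting graph has out-degree at most one or, if both assertions are present, undirected degree at most two. Every block is then a path or a cycle, and Theorem 7 applies with $k=2$. ∎

## 4. CSPs with Functional Roles and Pinned Values

This section contains the construction behind the negative results. A *binary template* $\mathfrak B$ interprets finitely many concept names and role names over a finite set of *values*. An instance of $\mathsf{FCSP}(\mathfrak B)$ consists of

- an ABox over these symbols in which each role name is a partial function, and
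- a partial map that *pins* some individuals to values.

A *solution* is a homomorphism to $\mathfrak B$ that respects the pins. For a word $w$ of role names, $a\cdot w$ denotes the individual reached from $a$ by following $w$ from left to right, if there is one.

Write $[n]=\{1,\dots,n\}$. An instance of $\mathsf{Cube}$ of *size* $n$ is a set $\Phi\subseteq[n]^3\times\{0,1\}^3$, given as a table. It is satisfiable if there are $u_1,u_2,u_3:[n]\to\{0,1\}$ such that
$$\big((i,j,k),(u_1(i),u_2(j),u_3(k))\big)\notin\Phi\quad\text{for all }i,j,k.$$
The problem is NP-complete: diagonal entries can force $u_1=u_2=u_3$, and one further entry expresses any 3-clause. For $G\subseteq\mathbb N$, let $\mathsf{Cube}_G$ consist of the satisfiable instances whose size is in $G$.

A *signal machine* $M$ is a deterministic Turing machine with one right-infinite tape that runs forever on the empty input, with some states designated as *green*. Let $G(M)$ be the set of $n\ge1$ such that the $n$-th configuration has a green state.

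**Theorem 9.** *From a signal machine $M$ one can compute a binary template $\mathfrak B_M$ such that*

1. *$\mathsf{Cube}_{G(M)}$ many-one reduces in polynomial time to $\mathsf{FCSP}(\mathfrak B_M)$, using no pins;*
2. *$\mathsf{FCSP}(\mathfrak B_M)$ Turing reduces in polynomial time to $\mathsf{Cube}_{G(M)}$.*

*There is also such a template with only two role names.*

### 4.1. The Template

A *tiling system* has a finite set of tiles, matching relations $\mathsf{Hor}$ and $\mathsf{Ver}$, and sets of tiles $\mathsf{Left},\mathsf{Right},\mathsf{Down},\mathsf{Up}$. A *tiling* of $[n]\times[m]$ respects the matching relations. Its tile at $(i,j)$ must belong to the four sets exactly when $i=1$, $i=n$, $j=1$, and $j=m$, respectively.

From $M$ we obtain a system with at least two tiles that tiles $[n]\times[m]$ iff $n=m\in G(M)$. Row $j$ holds the $j$-th configuration, a diagonal signal forces $n=m$, and the top row must carry a green state. The tiling can be computed in time polynomial in $n$.

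By deleting pairs that no tiling can use, we ensure that $\mathsf{Hor}$-related tiles agree on membership in $\mathsf{Up}$ and in $\mathsf{Down}$. Likewise, $\mathsf{Ver}$-related tiles agree on $\mathsf{Left}$ and on $\mathsf{Right}$. We call this *border agreement*.

The template has role names $x_1,x_2,x_3$ and $\hat x_1,\hat x_2,\hat x_3$. The latter are intended as inverses, but this is not assumed. A value consists of three *layers*. Layer $o\in\{1,2,3\}$ uses the two other directions $j<k$, and within it we write $x,y,\hat x,\hat y$ for $x_j,x_k,\hat x_j,\hat x_k$. Each layer has its own copy of the tiles as concept names.

In a layer, we test whether an individual is a fixed point of the words
$$w_1=x\hat x,\qquad w_2=y\hat y,\qquad w_3=\hat y\hat x\,y\,x .$$
The *wire graph* has a vertex $(a,w,i)$ for each individual $a$, test word $w$, and $0\le i<|w|$. If $f$ is letter $i+1$ of $w$ and $a\cdot f$ is defined, this vertex has an edge to $(a\cdot f,\,w,\,(i+1)\bmod|w|)$. An edge into position $0$ is *closing*. The wire graph has out-degree at most one.

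One layer of the value of $a$ records

- a bit $\beta(a)$, called the *main bit*;
- a set of *flags*, taken from the tiles and the symbols $Y,Y_x,Y_y,Z$;
- for each wire vertex $(a,w,i)$, a bit and a *colour* in $\{1,2,3,*\}$.

We say that $a$ *passes* $w$ if $(a,w,0)$ has colour $*$. Informally, $Y$ says that the grid above and to the right of $a$ has been verified, and $Z$ says that the whole grid has been. Each layer must satisfy the following conditions, where clauses about undefined successors are void.

- **(C1)** Along each wire edge $u\to u'$, the bits are equal. Moreover, either $u'$ has colour $*$, or neither vertex has colour $*$ and the colours differ exactly if the edge is closing.
- **(C2)** If $a$ passes $w$, then the bit of $(a,w,0)$ equals $\beta(a)$.
- **(C3)** A tile asserted of $a$ is a flag of $a$, and $a$ has at most one tile flag. If $a\cdot x=b$, then $a$ has no flag in $\mathsf{Right}$ and $b$ has none in $\mathsf{Left}$. If both have tile flags, these are $\mathsf{Hor}$-related. The same holds for $y$, with $\mathsf{Up}$, $\mathsf{Down}$, and $\mathsf{Ver}$.
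- **(C4)** If $a\cdot x$ has $Y$, then $a$ has $Y_x$. If $a\cdot y$ has $Y$, then $a$ has $Y_y$.
- **(C5)** An individual $a$ with tile flag $T$ has $Y$ whenever all of the following hold:
  - $T\in\mathsf{Right}$, or $a$ has $Y_x$ and passes $w_1$;
  - $T\in\mathsf{Up}$, or $a$ has $Y_y$ and passes $w_2$;
  - $T\in\mathsf{Left}\cup\mathsf{Down}$, or $a$ passes $w_3$.
- **(C6)** If $a$ has $Y$ and a flag in $\mathsf{Left}\cap\mathsf{Down}$, then it has $Z$. If $a$ has $Y$ and $Z$, then $a\cdot x$ and $a\cdot y$ have $Z$.
- **(C7)** If $a$ has $Y$, then $\beta(a\cdot x)=\beta(a)$ and $\beta(a\cdot y)=\beta(a)$.

A single condition connects the layers. It uses a concept name $K_e$ for each $e\in\{0,1\}^3$.

- **(C8)** If $K_e(a)$ is asserted and $a$ has $Z$ in all three layers, then the triple of main bits of $a$ differs from $e$.

Each requirement concerns one value, one concept assertion, or the two values on one role assertion. The conditions therefore define a binary template $\mathfrak B_M$.

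### 4.2. Least Markings

A *marking* is a choice of colours and flags that satisfies (C3)–(C6) and the colour part of (C1), and that agrees with the pins. A wire vertex counts as pinned if its individual is pinned.

**Lemma 10.** *In polynomial time one can decide whether a marking exists and, if so, compute one whose flags and $*$-vertices are contained in those of every marking. This least marking has the following properties.*

1. *In a connected component of the wire graph without pinned vertices, the $*$-vertices are exactly those on a cycle with one closing edge.*
2. *Its flags are obtained from the pinned flags by successive applications of the implications in (C3)–(C6).*

*If the instance has a solution, then it has one with this marking.*

*Proof.* For a wire vertex $u$, let $\mathsf{Anc}(u)$ be the set of vertices from which $u$ is reachable, including $u$. Call $u$ *forced* if the subgraph induced by $\mathsf{Anc}(u)$ has no colouring by $1,2,3$ that satisfies (C1) and the pins. This subgraph has at most one cycle, so the test takes polynomial time.

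The colour $*$ propagates along edges. Hence a forced vertex has colour $*$ in every marking. Reject if a forced vertex is pinned to another colour.

The forced vertices are closed under successors. Since the out-degree is at most one, any two sets $\mathsf{Anc}(u)$ are nested or disjoint. The maximal sets $\mathsf{Anc}(u)$ with $u$ unforced thus partition the unforced vertices, and no edge joins two parts. Colour each part without $*$, and give colour $*$ to the forced vertices. This satisfies the colour part of (C1) and the pins.

Consider a component without pins. If $u$ is not on a cycle, then $\mathsf{Anc}(u)$ is a tree and $u$ is unforced. If $u$ is on a cycle, then $\mathsf{Anc}(u)$ is the whole component. It can be coloured by $1,2,3$ iff the cycle has at least two closing edges. This gives (1).

Now close the pinned flags under the implications in (C3)–(C6). Every marking contains the resulting flags. Reject if they violate a prohibition in (C3), or if a pinned individual receives a flag outside its pin. Otherwise we have the required marking.

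Finally, (C2), (C7), and (C8) only become weaker when there are fewer flags and $*$-vertices. The bits of any solution therefore also form a solution with the least marking. ∎

Fix the least marking. Conditions (C1), (C2), and (C7) are now equations between bits, and they partition the bits of each layer into *classes*. A class is *frozen* if it contains a main bit or wire bit of a pinned individual. It is *live* if it is not frozen and contains the main bit of an individual with flag $Z$.

For a live class, the set of individuals whose main bit belongs to it is called a *plane*. Planes of different layers are regarded as distinct. Planes of the same layer are disjoint.

### 4.3. The Shape of Planes

**Lemma 11.** *For every plane $P$ there are $n\in G(M)$ and a bijection $g:[n]^2\to P$ such that*

- *$g(i,j)\cdot x=g(i+1,j)$ and $g(i+1,j)\cdot\hat x=g(i,j)$ for $i<n$;*
- *$g(1,j)$ has no $x$-predecessor and $g(n,j)$ has no $x$-successor in the ABox;*

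*and the same holds for $y$ and $\hat y$ in the second coordinate.*

*Proof.* Suppose that $a\in P$ passes $w$. By (C1) and (C2), all bits in the wire component of $(a,w,0)$ belong to the class of $P$. The component thus has no pinned vertex. By Lemma 10(1), $a\cdot w=a$, and $(a,w,0)$ is the only $*$-vertex at position $0$ in the component. So no wire component links two main bits of $P$. It follows that $P$ is connected by the equations (C7) alone.

No element of $P$ is pinned, so all its flags were derived. If $a\in P$ has $Y$, then it has a tile flag $\tau(a)$ and satisfies the premises of (C5). If $\tau(a)\in\mathsf{Right}$, then $a\cdot x$ is undefined by (C3). Otherwise $a\cdot x$ belongs to $P$, received $Y$ before $a$, and satisfies $a\cdot x\hat x=a$. The same holds for $y$ and $\mathsf{Up}$.

Let $a_0$ be the first element of $P$ to receive $Z$. It cannot have received $Z$ by the second implication in (C6), since the predecessor would be in $P$ by (C7). So $a_0$ has $Y$ and $\tau(a_0)\in\mathsf{Left}\cap\mathsf{Down}$.

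Both ends of every equation (C7) in $P$ have $Y$, so by connectedness all elements of $P$ have $Y$. Thus $P$ is closed under $x$ and $y$, both functions are injective on $P$, and they form no directed cycle in $P$.

Next, let $a\in P$ with $\tau(a)\notin\mathsf{Right}\cup\mathsf{Up}$. By border agreement, $c=a\cdot xy$ is defined. By (C3) and border agreement, $\tau(c)\notin\mathsf{Left}\cup\mathsf{Down}$. Hence $c$ passes $w_3$, and
$$a\cdot xy=c=c\cdot\hat y\hat x\,y\,x=a\cdot yx. \tag{$\dagger$}$$

Let $n$ and $m$ be the numbers of elements on the maximal $x$-path and the maximal $y$-path from $a_0$. Put $g(i,j)=a_0\cdot y^{j-1}x^{i-1}$. We show by induction that each row $j\le m$ is a maximal $x$-path with $n$ elements.

This is clear for $j=1$. Suppose it holds for some $j<m$. By border agreement, no tile in row $j$ is in $\mathsf{Up}$, so all its elements have $y$-successors. These form an $x$-path by ($\dagger$), and the last one has a tile in $\mathsf{Right}$. This completes the induction and also gives $g(i,j)\cdot y=g(i,j+1)$.

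By (C3) and border agreement, $\tau\circ g$ is a tiling. Hence $n=m\in G(M)$. The map $g$ is injective, because the lengths of the maximal $x$- and $y$-paths from $g(i,j)$ determine $(i,j)$.

The image of $g$ is closed under $x$- and $y$-successors. It is also closed under predecessors within $P$, by injectivity of $x$ and $y$ and by (C3) at the left and lower borders. Since $P$ is connected, the image is all of $P$. The remaining statements follow from (C3) and the tests $w_1,w_2$. ∎

We call $n$ the *size* of $P$. Two planes are *adjacent* if they share an individual, and a *cluster* is a connected component of this adjacency graph.

**Lemma 12.** *If a cluster contains planes of all three layers, then for some $n\in G(M)$ all its planes have size $n$, and it has at most $n$ planes of each layer.*

*Proof.* A *$j$-line* is a row or column of a plane that runs along $x_j$. By Lemma 11, two $j$-lines with a common element coincide. From that element, both follow $x_j$ until there is no successor, and both follow $\hat x_j$ until there is no $x_j$-predecessor.

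Adjacent planes therefore share a whole line in their common direction. In particular, they have the same size. Within a plane, every row meets every column, which gives the following property.

$(*)$ If a plane is adjacent to two planes of different layers, then those two are adjacent.

Some plane in the cluster has neighbours in both other layers, since otherwise every path would alternate between two layers. By $(*)$, the cluster contains a triangle. Extend it to a maximal set $\mathcal C$ of planes in which any two planes of different layers are adjacent.

Suppose that a plane $P\notin\mathcal C$, say of layer 1, is adjacent to a member of $\mathcal C$, say of layer 2. By $(*)$, $P$ is adjacent to all members of layer 3. By $(*)$ again, it is adjacent to all members of layer 2. This contradicts maximality, so $\mathcal C$ is the whole cluster.

Fix a plane of layer 1 in the cluster. The planes of layer 2 in the cluster are pairwise disjoint, and each contains one of the $n$ lines of the fixed plane in direction 3. So there are at most $n$ of them. The other layers are symmetric. ∎

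*Proof of Theorem 9.* (1) Let $\Phi$ have size $n$. If $n\notin G(M)$, output one individual with two different tiles of one layer. Otherwise take $[n]^3$ as the set of individuals. Let $x_j$ increase and $\hat x_j$ decrease coordinate $j$ where possible. In layer $o$, assert the tiling on every slice with fixed coordinate $o$. Assert $K_e(p)$ for each $(p,e)\in\Phi$.

In the least marking, $a$ passes $w$ iff $a\cdot w=a$. In each slice, $Y$ spreads from the upper right corner to all individuals, and then $Z$ spreads from the lower left corner. No prohibition is violated.

By (C7), the main bit of layer $o$ depends only on coordinate $o$. Conversely, any such choice satisfies all equations once it is copied to the wire bits of each slice. Condition (C8) then says exactly that $\Phi$ is satisfied.

(2) Compute the least marking and the classes. Reject if there is no marking, or if the pins give two different values to one class. Each application of (C8) is now a clause on three classes, each of which is frozen or live.

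Substitute the values of the frozen classes, and check directly the clauses that have no live class. Every other clause concerns planes that share an individual, so it belongs to one cluster. Classes that are neither frozen nor live occur in no clause. We can thus treat the clusters separately.

If a cluster uses at most two layers, its clauses form a 2-CNF and can be solved in polynomial time. Otherwise, Lemma 12 lets us number the planes of each layer by elements of $[n]$, where $n\in G(M)$ is their size. Each clause has at most one variable per layer. Pad shorter clauses by forbidding both bits in the missing coordinates. The result is an instance of $\mathsf{Cube}$ of size $n$, which the oracle decides.

It remains to reduce the number of role names. Rename the six roles as $f_0,\dots,f_5$. The new template has values $(v;u_0,\dots,u_5)$, where $v$ is an old value and each $u_j$ is an old value or $\bot$. Its relations are as follows.

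- The old concept names constrain $v$ as before.
- A new concept name $D$ requires, for each $j$, that $u_j=\bot$ or $(v,u_j)\in f_j^{\mathfrak B_M}$.
- An assertion $\mathsf{next}(a,b)$ requires $u_j(a)=u_{j-1}(b)$ for $1\le j\le5$.
- An assertion $\mathsf{jump}(a,b)$ requires $u_0(a)=v(b)$.

To translate an old instance without pins, give each individual $a$ the assertion $D(a)$ and a $\mathsf{next}$-path $a=a_0,\dots,a_5$ through fresh individuals. Replace $f_j(a,b)$ by $\mathsf{jump}(a_j,b)$. A new solution restricts to an old one. An old solution extends to a new one by choosing $v$ arbitrarily on fresh individuals and setting $u_j(c)=v(c\cdot\mathsf{next}^j\mathsf{jump})$, or $\bot$ if this is undefined. So (1) is preserved.

For (2), take a new instance and group the variables $u_j(a)$ according to the $\mathsf{next}$-equations. Each variable is linked to at most one variable of smaller index. A group therefore contains at most one variable of index $0$, and is equated with at most one variable $v(c)$.

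If a group is equated with $v(c)$, represent it by $c$ and transfer its pins to $c$. Otherwise, if it is pinned to an old value, represent it by a fresh individual with that pin. Set all remaining groups to $\bot$. Reject if pins conflict, or if they would give some $v(c)$ the value $\bot$.

For each $D(a)$, let $a\cdot f_j$ be the representative of the group of $u_j(a)$, if there is one. Keep the old concept assertions and the pins on $v$. This gives an equivalent instance of $\mathsf{FCSP}(\mathfrak B_M)$. ∎

## 5. Non-Dichotomy and Undecidability

We translate templates into TBoxes by representing each value with a concept that queries cannot detect.

**Lemma 13.** *From a binary template $\mathfrak B$ one can compute a materializable TBox $\mathcal T$ of each of the following kinds:*

- *(a) an $\mathcal{ALCF}_\ell$-TBox of depth at most two;*
- *(b) a $\mathrm{uGF}_2(1,f)$-TBox;*
- *(c) an $\mathcal{ALCF}$-TBox of depth at most three whose functional roles are the role names of $\mathfrak B$.*

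*In each case, an instance of $\mathsf{FCSP}(\mathfrak B)$ without pins is unsolvable iff it entails $\exists x\,A_0(x)$ w.r.t. $\mathcal T$, for a fresh $A_0$. Moreover, evaluating any PEQ w.r.t. $\mathcal T$ Turing reduces in polynomial time to $\mathsf{FCSP}(\mathfrak B)$.*

*Proof.* The TBox declares the role names of $\mathfrak B$ functional and contains
$$\top\sqsubseteq\bigsqcup_v H_v,\qquad H_v\sqcap H_{v'}\sqsubseteq\bot\quad(v\ne v'),$$
$$A\sqcap H_v\sqsubseteq\bot\quad(v\notin A^{\mathfrak B}),\qquad H_v\sqcap\exists f.H_{v'}\sqsubseteq\bot\quad((v,v')\notin f^{\mathfrak B}).$$
It also contains an auxiliary part $\mathcal T_0$. The table defines $H_v$ and $\mathcal T_0$ using fresh symbols, and says when an ABox pins an individual $a$ to a value $v$.

| | $H_v$ | $\mathcal T_0$, for all $v$ | $a$ is pinned to $v$ if |
|---|---|---|---|
| (a) | $\neg({\le}1\,s_v)$ | $\top\sqsubseteq\exists s_v.\top$ | $a$ has two $s_v$-successors |
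| (b) | $\exists y\,(s_v(x,y)\wedge\neg\mathsf{id}(x,y))$ | $\forall x\,s_v(x,x)$ and $\forall x\,\mathsf{id}(x,x)$ | $a$ has an $s_v$-successor other than $a$ |
| (c) | $\forall r_v.\exists s_v.\neg Z_v$ | $\top\sqsubseteq\exists r_v.\top\sqcap\exists s_v.Z_v$ | never |

In case (b), $\mathsf{id}$ is also declared functional, and the last family of inclusions is written $\forall xy\,(f(x,y)\to\neg(H_v(x)\wedge H_{v'}(y)))$.

An ABox is inconsistent if it directly violates functionality or, in case (b), contains $\mathsf{id}(a,b)$ with $a\ne b$. Any other ABox $\mathcal A$ determines an instance of $\mathsf{FCSP}(\mathfrak B)$. Every model gives a solution of this instance, by reading off the concepts $H_v$.

Conversely, let $h$ be a solution. Extend $\mathcal A$ by treating every element $d$, old or new, as described below. New elements receive a fixed value and occur in no facts over the symbols of $\mathfrak B$.

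- (a) Give $d$ a fresh $s_v$-successor for each $v$ for which it has none, and then one further fresh $s_{h(d)}$-successor.
- (b) Give $d$ the loops required by $\mathcal T_0$ and one fresh $s_{h(d)}$-successor.
- (c) For each $v$, give $d$ a fresh $r_v$-successor, a fresh $s_v$-successor in $Z_v$, and a fresh $s_v$-successor outside $Z_v$. Omit the last one if $d$ is itself the fresh $r_v$-successor of an element whose value is not $v$.

In the limit, $H_v$ holds exactly at the elements of value $v$, so we obtain a model of $\mathcal T$ and $\mathcal A$. Consistency is therefore equivalent to solvability. This gives the statement about $A_0$.

By induction on its construction, this model maps homomorphically into every model of $\mathcal T_0$ and $\mathcal A$, fixing the individuals. Hence $\mathcal T$ is materializable, and on consistent ABoxes it gives the same certain answers as $\mathcal T_0$. These answers are computable in polynomial time. In cases (a) and (c), $\mathcal T_0$ is an $\mathcal{EL}$-TBox [KL07]. In case (b), it suffices to add the loops to $\mathcal A$. ∎

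**Lemma 14.** *If PTime ≠ NP, there is a signal machine $M$ such that $\mathsf{Cube}_{G(M)}$ is neither in PTime nor NP-hard under Turing reductions.*

*Proof.* Enumerate the polynomially clocked machines as $P_1,P_2,\dots$ and the polynomially clocked oracle machines as $O_1,O_2,\dots$. For each $b$ there is a number $r(b)\ge b$ such that, for all $i\le b$:

1. $P_i$ disagrees with $\mathsf{Cube}$ on an instance whose size is in $[b,r(b)]$;
2. for every set $X$ of instances of size less than $b$, the machine $O_i^X$ disagrees with $\mathsf{Cube}$ on some input for which it queries no instance of size greater than $r(b)$.

Such a number exists because $\mathsf{Cube}$ is not in PTime, while finite changes and finite oracles preserve polynomial time. It can be computed by exhaustive search.

Let $M$ work in stages that alternately use only green and only non-green states. In each stage, $M$ determines the number $s$ of cells visited before the stage. It computes $b=2^{2^s}$ and $r(b)$, and then visits more than $r(b)$ cells.

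No configuration of $M$ repeats, so the stage starts by time $c^s$ for a constant $c$. For all but finitely many stages we have $c^s<b$, and the stage then covers the time interval $[b,r(b)]$. Thus $G(M)$ contains infinitely many such intervals and is disjoint from infinitely many.

By (1), the intervals of the first kind prevent every $P_i$ from deciding $\mathsf{Cube}_{G(M)}$. For an interval of the second kind, apply (2) to the set $X$ of members of $\mathsf{Cube}_{G(M)}$ of size less than $b$. It follows that no $O_i$ decides $\mathsf{Cube}$ with oracle $\mathsf{Cube}_{G(M)}$. ∎

**Theorem 15 (Non-Dichotomy).** *Assume PTime ≠ NP. Each of the following classes contains a materializable TBox for which some Boolean CQ is not in PTime, while no PEQ is coNP-hard, even under Turing reductions:*

1. *$\mathcal{ALCF}_\ell$-TBoxes of depth two;*
2. *$\mathrm{uGF}_2(1,f)$-TBoxes;*
3. *$\mathcal{ALCF}$-TBoxes of depth three with two functional role names.*

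*Proof.* Take $M$ from Lemma 14, and apply Lemma 13 to the template with two role names from Theorem 9. The complement of $\mathsf{Cube}_{G(M)}$ reduces to evaluating $\exists x\,A_0(x)$. Evaluating any PEQ Turing reduces to $\mathsf{Cube}_{G(M)}$. ∎

**Theorem 16.** *For $\mathcal{ALCF}_\ell$-TBoxes of depth two and for $\mathrm{uGF}_2(1,f)$-TBoxes, materializability is undecidable. If PTime ≠ NP, it is also undecidable whether query evaluation is in PTime, and whether it is coNP-hard.*

*Proof.* Given a Turing machine, let $M$ simulate it on the empty input in non-green states and loop in a green state if it halts. Apply Lemma 13(a) or (b) to the template $\mathfrak B_M$ of Section 4.1.

If the machine does not halt, then $G(M)=\emptyset$ and query evaluation is in PTime. If it halts, then $G(M)$ is cofinite. Padding shows that $\mathsf{Cube}_{G(M)}$ is NP-hard, so query evaluation is coNP-hard.

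For materializability, take fresh concept names $B_0,B_1$. Add $H_v\sqsubseteq B_i$ for every value $v$ whose first layer has flag $Z$ and main bit $i$.

If $n\in G(M)$, consider the ABox from the proof of Theorem 9(1) for the empty instance of size $n$. It entails $B_0(a)\vee B_1(a)$ at each individual $a$, but neither disjunct. So the TBox is not materializable.

If $G(M)=\emptyset$, there are no live classes by Lemma 11. Given a consistent ABox, take a solution with the least marking. An individual with $Z$ in the first layer then has $Z$, and the same main bit, in every solution.

Build the model of Lemma 13, giving the new elements a value without flags, and add the required facts $B_i(a)$. These facts hold in all models. The resulting model thus maps homomorphically into every model, fixing the individuals, and the TBox is materializable. ∎

We can now justify the table from the introduction.

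**Corollary 17.** *Assume PTime ≠ NP, and let $d\ge1$. Let $\mathcal L$ extend $\mathcal{ALC}$ by any of $\mathcal H,\mathcal I$ and by at most one of $\mathcal F,\mathcal F_\ell,\mathcal N,\mathcal Q$. The $\mathcal L$-TBoxes of depth at most $d$ have a dichotomy iff one of the following holds:*

1. *$\mathcal L$ has none of the four forms of counting;*
2. *$d=1$;*
3. *$d=2$ and the form of counting is $\mathcal F$.*

*Proof.* The dichotomy for $\mathcal{ALCHI}$ follows from [BtCLW14] and the CSP dichotomy; see also [HLPW20]. Those for $\mathcal{ALCHIQ}$ at depth one and $\mathcal{ALCHIF}$ at depth two are proved in [HLPW17]. Every remaining class contains $\mathcal{ALCF}$ at depth three or $\mathcal{ALCF}_\ell$ at depth two, so Theorem 15 applies. ∎

## 6. Discussion

Assuming PTime ≠ NP, the dichotomy at unrestricted depth survives one functional role name but not two. With local functionality or number restrictions, it holds at depth one and fails at depth two. For $\mathcal{ALCIQ}$, intermediate complexity disappears once the width of the data is bounded. We leave three questions open.

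(1) Theorem 7 gives no procedure for telling its two cases apart. Is tractability decidable for TBoxes with one functional role name?

(2) At depth three, every problem in coNP is polynomially equivalent to query evaluation for some $\mathcal{ALCF}$-TBox [LW17]. At depth two, we obtain intermediate problems but not this stronger statement. Which degrees occur for $\mathcal{ALCF}_\ell$-TBoxes of depth two?

(3) Does Theorem 7 extend to role inclusions, and to individual pairs of a TBox and a CQ? Lemma 3 treats roles independently, and Section 3.2 relies on quantifying over all queries, so both extensions need further arguments.
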